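\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Remarks}{\noindent\textbf{Remarks}: }
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Data Augmentation Makes Overfitting Benign under Label Noise:\\
Exact Rates for Shortest-Program Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation (DA) often protects large models from label noise, although it copies wrong labels as faithfully as correct ones. In this work, we determine its effect on the learner that returns the shortest program fitting all of its training data. Without DA, the clean error of this learner equals the noise rate. We first prove that Gaussian DA with $m$ copies per example lowers the error to $m^{-(1-\rho^{2s})\Delta^2+o(1)}$. Here, $\rho$ is the correlation between an input and its copy, $\Delta>0$ is the probability gap between the correct label and the likeliest wrong one, and $s$ is determined by the sample size $n$ and the dimension $d$ through $d^{s-1}\ll n\ll d^{s}$. The exponent is exact, and the result covers symmetric noise of every rate below $1-1/K$ with $K$ classes. Wherever a wrong label is the likeliest one, the error instead tends to one. This yields an exact criterion for when DA is beneficial and when it is detrimental. Then, we show that polynomial decay persists for non-Gaussian product data under adversarial noise of a small constant rate. The main tool is a formula for the number of bits that any classifier needs to memorize augmented noisy labels.
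\end{abstract}

\section{Introduction}
\label{sec1}

Data augmentation (DA) replaces a training input by randomly transformed copies, and each copy inherits the label of the original. A model that fits its augmented data therefore fits every wrong label many times. No new label has been observed, and the fraction of wrong labels is unchanged. Why should such a model generalize better?

\citet{ZT26} ask when DA is beneficial under label noise and when it is detrimental. They are motivated by experiments in which DA gives large gains under class-conditional noise, even at rate $0.8$, but gives small gains or losses under semantic noise. Their answers are sufficient conditions and upper bounds, in which the number of augmented copies plays no role. Since these bounds become looser under DA, they conclude that DA amplifies uncertainty. Upper bounds alone, however, do not determine whether the error rises or falls.

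In this work, we compute the error itself. We study the minimum description length (MDL) interpolator, which returns the shortest program that fits the data. It is a standard idealization of a learner that can memorize anything but prefers simple explanations. \citet{MS23} proved that its overfitting is \emph{tempered}: under random binary label noise of rate $\eta$, its clean error converges to $\eta$, so more data do not help. We show that more \emph{copies of the same data} do help. With Gaussian nuisance features and $m$ copies per example, the large-sample error becomes
\[
m^{-(1-\rho^{2s})(1-2\eta)^2+o(1)} .
\]
Thus, overfitting becomes \emph{benign} as $m\to\infty$, although every copy of every wrong label is still fitted.

Our contributions are the following.
\begin{enumerate}
\item[(1)] We determine, to first order, the length of the shortest program that fits augmented noisy labels when the sample size is polynomial in the dimension (Theorem~\ref{thm:var}). For $d^{s-1}\ll n\ll d^s$, it is the value of a Gaussian partition problem at correlation $\rho^s$. The lower bound applies to all measurable classifiers.
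\item[(2)] We obtain the exact error exponent for any number of classes and any noise distribution that depends on the features preserved by DA (Theorem~\ref{thm:main}). It separates the beneficial and detrimental regimes (Corollary~\ref{cor:when}) and reproduces the contrast between symmetric and semantic noise.
\item[(3)] We extend the benefit to adversarial noise and to non-Gaussian data (Theorems~\ref{thm:adv} and~\ref{thm:prod}). We also show that orthogonal transformations give this learner no benefit at all (Proposition~\ref{prop:orth}).
\end{enumerate}

\section{Related Works}
\label{sec2}

In this section, we describe the closest results and the origins of our tools.

DA has been analyzed as averaging over a group \citep{CDL20}, through PAC sample complexity \citep{SMB22}, and for linear and random feature models \citep{LKDM24,HOA22,MDH26}. \citet{ZWDD25} use the same Gaussian augmentation as we do, within an algorithm for learning generalized linear models under adversarial labels. \citet{ABNH23} observe experimentally that DA changes how networks memorize random labels. Our question concerns a learner with an unrestricted model class and no built-in defense against noise.

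Tempered overfitting was named by \citet{Mal22}. The closest work to ours is that of \citet{MS23}. The case $m=1$ below is their phenomenon, and Lemma~\ref{lem:code} adapts their argument of description by enumeration. \citet{Har24} prove tempered overfitting for minimal and for random interpolating networks. Neither work considers DA. The cost of \emph{robust} memorization has been studied for smoothly parameterized classes and for ReLU networks \citep{BS21,EYS25}. We need this cost with its exact leading constant, because the error is determined by the minimizers of the cost. The regimes $d^{s-1}\ll n\ll d^s$ are familiar from kernel regression \citep{GMMM21}. Here, they appear for arbitrary programs.

Our partition problem is a weighted, multi-class form of non-interactive correlation distillation, in which $m$ players try to agree on a label from noisy copies of one input. For two balanced labels, \citet{MORSS06} found the exponent $\rho^{-2}-1$ of the agreement probability. For two labels, the optimal sets are halfspaces by the inequality of \citet{Bor85}. For three or more labels, simplex partitions need not be optimal in problems of this kind \citep{HMN16}, and we rely instead on the transport inequality of \citet{Fat18}. The decomposition of polynomials into nearly Gaussian ones in Lemma~\ref{lem:limit} follows an idea of \citet{DS14}, which \citet{DMN17} applied to noise stability. We prove the version that we need.

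\section{A Description Length Perspective}
\label{sec3}

\subsection{Setup}
\label{sec3.1}

\noindent\textbf{Basic Data Assumption}. An input is a pair $x=(c,z)$. The \emph{content} $c$ lies in a finite set $\mathcal C$, has probability $\pi(c)>0$, and determines the clean label $y(c)\in[K]$. One may think of $c$ as a subclass. The \emph{style} $z\in\R^d$ is independent of $c$ and follows the standard Gaussian measure $\gamma$. The training examples $(c_i,z_i,\tilde y_i)$, $i\in[n]$, are i.i.d.

\begin{assumption}[Label Noise]
\label{ass:noise}
For every $c$ there is a probability vector $q(c)$ such that $P(\tilde y=k\mid c,z)=q_k(c)$.
\end{assumption}
\Remarks (a) Symmetric and asymmetric noise are the cases where $q(c)$ depends only on $y(c)$. (b) Further dependence on $c$ models semantic noise, under which some subclasses are confused more often than others. (c) Noise that depends on $z$ is treated in Section~\ref{sec4}.

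\begin{assumption}[Polynomial Scaling]
\label{ass:scale}
As $n\to\infty$, we have $d=n^{\alpha+o(1)}$, where $\alpha>0$ and $1/\alpha$ is not an integer. We write $s=\lceil1/\alpha\rceil$.
\end{assumption}
\Remarks (a) Thus $d^{s-1}\ll n\ll d^s$. (b) All other parameters are fixed as $n\to\infty$, and ``with high probability'' (w.h.p.) means with probability tending to one in this limit.

\medskip\noindent\textbf{Data Augmentation}. Fix $\rho\in(0,1)$. The DA kernel keeps the content and injects variance-preserving noise into the style. The learner receives the $N=nm$ pairs $((c_i,z'_{i,t}),\tilde y_i)$, where
\[
z'_{i,t}=\rho z_i+\sqrt{1-\rho^2}\,\xi_{i,t},\qquad t\in[m],
\]
and the $\xi_{i,t}\sim\gamma$ are independent. These are the data seen in $m$ epochs of online DA. For $m=1$, they have the same law as a sample without DA.

\medskip\noindent\textbf{Others}. Programs form a prefix-free set of binary strings. A program reads $d$, $c$, and the binary expansions of the coordinates of $z$. It defines a measurable classifier $h$, whose value is $\perp$ wherever it returns no label. The language is universal: for each Turing machine $M$ and each string $w$ of $b$ bits, the map $x\mapsto M(w,x)$ has a program of $b+O_M(\log(b+2))$ bits. We measure the length $|h|$ in nats, so Kraft's inequality reads $\sum_he^{-|h|}\le1$.

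\begin{definition}[MDL Interpolator]
The MDL interpolator $\hat h$ is a shortest program that fits all $N$ pairs. For any classifier $h$, its label masses and its clean error are
\[
\mu_k(h,c)=\gamma\{z:h(c,z)=k\},\qquad \err(h)=\sum\nolimits_c\pi(c)\big(1-\mu_{y(c)}(h,c)\big).
\]
\end{definition}
\Remarks (a) Ties are broken by any fixed rule. (b) The learner is not told $\rho$, the noise distribution, or which copies come from the same example.

\medskip
For $r\in(0,1)$, let $T_rf(z)=\E f(rz+\sqrt{1-r^2}\,\xi)$ with $\xi\sim\gamma$. A \emph{soft classifier} is a tuple $f=(f_1,\dots,f_K)$ of nonnegative measurable functions with $\sum_kf_k\le1$, defined on a Gaussian space of finite or countable dimension. Its mass vector is $\E f=(\E f_k)_k$. An ordinary classifier is identified with the indicators of its cells.

\begin{definition}[Memorization Cost]
\label{def:cost}
For given $r$ and $m$, a probability vector $q$, and a soft classifier $f$, let
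\[
\ell_k(f)=-\log\E\big[(T_rf_k)^m\big],\qquad J_q(f)=\sum_{k:q_k>0}q_k\ell_k(f),\qquad J_q^*=\inf_fJ_q(f).
\]
Let $\mathcal M_q$ be the set of limit points of $\E f$ along sequences with $J_q(f)\to J_q^*$.
\end{definition}
\Remarks (a) $e^{-\ell_k(f)}$ is the probability that $m$ copies of one input, at correlation $r$, all receive the label $k$. (b) $\mathcal M_q$ is nonempty and compact. (c) Unless stated otherwise, we take $r=\rho^s$.

\subsection{A Warm-up Analysis}
\label{sec3.2}

In this subsection, we reduce the learning problem to Definition~\ref{def:cost} and solve the two simplest cases.

\begin{theorem}[Variational Principle]
\label{thm:var}
Under Assumptions~\ref{ass:noise} and~\ref{ass:scale}, fix $m\ge1$ and let $r=\rho^s$. Then, in probability,
\[
\frac{|\hat h|}{n}\to\sum\nolimits_c\pi(c)J^*_{q(c)},\qquad
\operatorname{dist}\big(\mu(\hat h,c),\operatorname{conv}\mathcal M_{q(c)}\big)\to0\quad\text{for every }c.
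\]
\end{theorem}
\Remarks (a) The limits do not depend on the programming language. (b) The second conclusion holds for every interpolating program of length $|\hat h|+o(n)$. (c) All proofs are given in Appendix~\ref{app}.

\medskip
The correlation that matters is $\rho^s$ rather than $\rho$. Polynomials of degree below $s$ have too few coefficients to correlate with $n$ random labels, so memorization must use features of degree at least $s$. Such features retain a correlation of at most $\rho^s$ under DA. The theorem states that no program can avoid this loss.

\begin{corollary}[No Augmentation]
\label{cor:one}
Under the setting of Theorem~\ref{thm:var} with $m=1$, we have $\mu(\hat h,c)\to q(c)$ in probability. Hence $\err(\hat h)$ converges to the overall noise rate $\bar\eta=\sum_c\pi(c)(1-q_{y(c)}(c))$.
\end{corollary}

\begin{corollary}[Two Classes]
\label{cor:two}
Under the setting of Theorem~\ref{thm:var}, let $K=2$ and let each label be flipped with probability $\eta\in(0,1)$. Let $\Phi$ be the standard normal distribution function and
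\[
G(\tau)=\E_{Z\sim N(0,1)}\bigg[\Phi\Big(\frac{\tau-rZ}{\sqrt{1-r^2}}\Big)^m\bigg].
\]
Then $j(\tau)=-(1-\eta)\log G(\tau)-\eta\log G(-\tau)$ has a unique minimizer $\tau^*$, and $\err(\hat h)\to\Phi(-\tau^*)$ in probability.
\end{corollary}
\Remarks (a) This gives the limiting error for every finite $m$. (b) For $m=1$, we have $G=\Phi$ and $\Phi(-\tau^*)=\eta$, in agreement with \citet{MS23}.

\subsection{Analysis}
\label{sec3.3}

In this subsection, we allow any number of classes. We no longer have a formula for the minimizers of $J_q$, but we can still determine their error exponent. Suppose that $q(c)$ has a unique largest entry. Let $k^*(c)$ be its index, and let
\[
\Delta(c)=q_{k^*(c)}(c)-\max_{k\ne k^*(c)}q_k(c)
\]
be the noise margin. The following is our main result.

\begin{theorem}[Exact Error Exponent]
\label{thm:main}
Under Assumptions~\ref{ass:noise} and~\ref{ass:scale}, let $c$ satisfy $0<\Delta(c)<1$. There are constants $C$ and $m_0$, depending only on $q(c)$ and $\rho^s$, such that for every $m\ge m_0$, w.h.p.,
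\begin{equation}
\label{eq:main}
\Big|\log\big(1-\mu_{k^*(c)}(\hat h,c)\big)+(1-\rho^{2s})\,\Delta(c)^2\log m\Big|\le C(\log m)^{3/4}.
\end{equation}
Moreover,
\begin{equation}
\label{eq:gini}
J^*_{q(c)}=2(\rho^{-2s}-1)\big(1-|q(c)|^2\big)\log m+O(\sqrt{\log m}).
\end{equation}
If $\Delta(c)=1$, then $\mu_{k^*(c)}(\hat h,c)\to1$ in probability for every $m$.
\end{theorem}
\Remarks (a) Inequality~\eqref{eq:main} is both an upper and a lower bound. (b) The exponent depends on the noise only through $\Delta(c)$. In particular, the correct label need not have probability above $1/2$. (c) The exponent increases each time $\log n/\log d$ crosses an integer.

\medskip
Without DA, the learner reproduces the noisy label distribution on each content. With many copies, it concentrates on the mode of that distribution. This settles which regime we are in.

\begin{corollary}[Beneficial and Detrimental DA]
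\label{cor:when}
Under Assumptions~\ref{ass:noise} and~\ref{ass:scale}, suppose that $\Delta(c)>0$ for all $c$, and let $\eta_{DA}=\pi\{c:k^*(c)\ne y(c)\}$. For every $\varepsilon>0$ and all large $m$, w.h.p., $|\err(\hat h)-\eta_{DA}|\le\varepsilon$. Thus, the limiting error as $m\to\infty$ is smaller than the error without DA if and only if $\eta_{DA}<\bar\eta$, and it is larger if and only if $\eta_{DA}>\bar\eta$. For symmetric noise of rate $0<\eta<1-1/K$, w.h.p.,
\[
\err(\hat h)=m^{-(1-\rho^{2s})\left(1-\frac{K\eta}{K-1}\right)^2+O((\log m)^{-1/4})}.
\]
\end{corollary}
\Remarks (a) For ten classes and symmetric noise of rate $0.8$, the limiting error falls from $0.8$ to $0$. (b) For two classes, suppose that contents of total mass $0.2$ have noise rate $0.6$ and the others are clean. Then DA raises the limiting error from $0.12$ to $0.2$. (c) We always have $\eta_{DA}\le2\bar\eta$, since a wrong mode requires a noise rate above $1/2$.

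\section{An Adversarial Noise Perspective}
\label{sec4}

\subsection{Setup}

\noindent\textbf{Basic Data Assumption}. We now drop Assumption~\ref{ass:noise}. An adversary sees all inputs and all augmented copies, and then chooses $\tilde y_1,\dots,\tilde y_n$. The copies of one example still share a label. This includes every form of instance-dependent noise.

\medskip\noindent\textbf{Data Augmentation}. Besides the Gaussian model, we consider the following one.

\begin{assumption}[Product Model]
\label{ass:prod}
Let $T_0$ be a Markov kernel on a finite alphabet whose entries are positive and whose rows are not all equal, and let $P_0$ be its stationary law. The style follows $P_0^{\otimes d}$, and DA applies $T_0$ independently to each coordinate. Here, $d=n^{\alpha+o(1)}$ for some $\alpha>0$. We write $\lambda=\min_{a,b}T_0(a,b)/P_0(b)\in(0,1)$.
\end{assumption}
\Remarks (a) An example is to mask each coordinate with probability $\lambda$ and resample it. (b) The clean error is now computed under $P_0^{\otimes d}$.

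\subsection{Analysis}

\begin{theorem}[Two Classes, Adversarial Noise]
\label{thm:adv}
Consider the Gaussian model with $K=2$ and $\alpha>1$. Suppose that the fraction of wrong labels among the examples with content $c$ converges in probability to $\eta(c)\in(0,1/2)$, for every $c$. Then, for all large $m$, w.h.p.,
\[
1-\mu_{y(c)}(\hat h,c)=m^{-(1-\rho^2)(1-2\eta(c))^2+O((\log m)^{-1/4})}.
\]
\end{theorem}
\Remarks (a) The exponent is the same as for random noise. (b) The adversary may flip every label in some region of the style space. Only the noise rate conditional on what DA preserves affects the exponent.

\begin{theorem}[Product Data, Adversarial Noise]
\label{thm:prod}
Under Assumption~\ref{ass:prod}, let $A\ge1$. There is a constant $C$, depending only on $T_0,\pi,K,\alpha,A$, with the following property. For every $m\ge1$ and $\eta\ge0$, if at most $\eta n$ labels are wrong, then w.h.p.\ an interpolating program exists, and every interpolating program with $|h|\le A|\hat h|$ satisfies
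\[
\err(h)\le C\,m^{-\lambda/2+C\eta}.
\]
\end{theorem}
\Remarks (a) The error decays polynomially for all $\eta<\lambda/(2C)$. (b) The program only needs to be within a constant factor of the shortest one. (c) We do not claim that this exponent is sharp.

\section{Discussion}
\label{sec5}

\noindent\textbf{(1) Why DA Helps}. For $m=1$, the cost $J_q(f)$ is a cross-entropy, and it is minimized when the label masses equal $q$. For large $m$, each example must lie at distance of order $\sqrt{\log m}$ from the decision boundary in feature space. Moving it there costs its squared displacement. The cheapest arrangement puts the labels at the vertices of a regular simplex whose $q$-weighted barycenter is the origin. This explains the Gini impurity $1-|q|^2$ in~\eqref{eq:gini}. Fresh inputs stay near the origin, which lies deep inside the cell of the most frequent label. Thus, the copies add no independent labels, but their number changes the cheapest way to memorize.

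\medskip\noindent\textbf{(2) DA That Does Not Help}. Flips, cyclic shifts, and rotations preserve a statistic that identifies each example. The learner can then memorize through that statistic.

\begin{proposition}
\label{prop:orth}
Under Assumptions~\ref{ass:noise} and~\ref{ass:scale}, replace the copies by $z'_{i,t}=O_{i,t}z_i$, where the $O_{i,t}$ are i.i.d.\ random orthogonal matrices with any law, independent of the data. Then $\err(\hat h)\to\bar\eta$ in probability for every $m$.
\end{proposition}

\noindent\textbf{(3) The Strength $\rho$}. The exponent $(1-\rho^{2s})\Delta^2$ improves as $\rho$ decreases, but $m_0$ is not uniform in $\rho$. Indeed, in Corollary~\ref{cor:two} we have $G\to\Phi^m$ as $r\to0$ and $G\to\Phi$ as $r\to1$. Both limits give the error $\eta$. For a fixed $m$, the benefit therefore comes from intermediate strengths.

\section{Conclusion}
\label{sec6}

For the shortest interpolating program, noise injection moves the prediction from the noisy label distribution to its mode, at an exactly determined polynomial rate. It removes the errors caused by label noise where the mode is correct, and it amplifies them where the mode is wrong.

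Our analysis has limitations. The learner is not computable, and we make no claim about gradient-trained networks. The content set is finite, and the sharp results assume Gaussian styles. We let $n\to\infty$ before $m\to\infty$, and Theorem~\ref{thm:main} excludes integer values of $1/\alpha$. Finally, the decay is slow when $\Delta$ is small, so the agreement with experiments at noise rate $0.8$ is qualitative.

\appendix
\section{Lemmas \& Proofs}
\label{app}

Throughout, $|\cdot|$ is the Euclidean norm of a vector, and
\[
\sigma=\sqrt{1-r^2},\qquad L=\log m,\qquad \beta=\sigma\sqrt{2L}/r .
\]
We use without comment Gaussian concentration, the density of polynomials in $L^p(\gamma)$ for $p<\infty$, and hypercontractivity: on Gaussian polynomials of bounded degree, all $L^p$ norms with $2\le p<\infty$ are equivalent, uniformly in the dimension.

\subsection{Lemmas}

\begin{lemma}[Known Results]
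\label{lem:known}
\leavevmode
\begin{enumerate}
\item[(a)] \citep{Fat18} If $Q$ has mean zero, then $W_2(Q,Q')^2\le2KL(Q\|\gamma)+2KL(Q'\|\gamma)$ for every $Q'$. The case $Q=\gamma$ is Talagrand's inequality.
\item[(b)] \citep{Bor85,IM12} If $H$ is a halfspace and $\gamma(A)=\gamma(H)$, then $\E(T_r\one_A)^m\le\E(T_r\one_H)^m$.
\item[(c)] \citep{NP05,PT05} Let $I_a(u)$ be the element of the $a$-th Wiener chaos given by a symmetric tensor $u$. If its variance tends to $1$ and the contractions $u_n\otimes_bu_n$ tend to $0$ for $1\le b<a$, then $I_a(u_n)$ tends to $N(0,1)$ in law. If finitely many chaos elements of fixed degrees each tend to $N(0,1)$ and their covariances converge, then they converge jointly to a Gaussian vector.
\item[(d)] \citep{Tro16} Independent positive semidefinite matrices $M_j$ of size at most $N$ satisfy $\E\|\sum_jM_j\|\le2\|\sum_j\E M_j\|+C\log(2N)\,\E\max_j\|M_j\|$ for a universal $C$.
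\item[(e)] \citep[Corollary~1.11]{MOS13} On a finite product space, let $S$ resample each coordinate with probability $\lambda$. If $p'<p<1$ and $1-\lambda\le(1-p)/(1-p')$, then $\|Sf\|_{p'}\ge\|f\|_p$ for all $f>0$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Gaussian Smoothing]
\label{lem:lip}
Let $w:\R^d\to[0,1]$ be measurable and not almost everywhere zero. Let $\psi(x)=-\log\E w(x+\sigma\xi)$ with $\xi\sim\gamma$.
\begin{enumerate}
\item[(a)] For any $\sigma>0$, the function $\sqrt{2\psi}$ is $(1/\sigma)$-Lipschitz.
\item[(b)] If $r^2+\sigma^2=1$, then $\sigma^2\,\E\psi(a+r\xi)\le-\log\E w(a+\xi)+r^2/2$ for all $a\in\R^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
These estimates are standard. Let $R_x$ have density $e^{\psi(x)}w(x+\sigma\,\cdot)$ with respect to $\gamma$. Then
\begin{equation}
\label{eq:tilt}
\psi(x)=KL(R_x\|\gamma)+\E_{\xi\sim R_x}[-\log w(x+\sigma\xi)],
\end{equation}
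and both terms are nonnegative. Since $\nabla\psi(x)=-\sigma^{-1}\E_{R_x}\xi$, Talagrand's inequality gives $|\nabla\psi|^2\le2\psi/\sigma^2$. This proves (a).

For (b), the function $u(\xi)=\sqrt{2\psi(a+r\xi)}$ is $(r/\sigma)$-Lipschitz. Let $M=\E u$ and $\theta=\sigma^2M$. Then
\[
\E w(a+\xi)=\E e^{-u^2/2}\le e^{\theta^2/2}\,\E e^{-\theta u}\le e^{\theta^2/2-\theta M+\theta^2r^2/(2\sigma^2)}=e^{-\sigma^2M^2/2}.
\]
Combining this with $\E u^2\le M^2+r^2/\sigma^2$ proves (b).
\end{proof}

A \emph{box classifier} is a classifier on some $\R^p$ whose $K$ cells are disjoint finite unions of rational boxes.

\begin{lemma}[Approximation]
\label{lem:box}
For every soft classifier $f$, there are box classifiers along which $\E g_k\to\E f_k$ and $\E(T_rg_k)^m\to\E(T_rf_k)^m$ for all $k$.
\end{lemma}
\begin{proof}
Both quantities are continuous in $L^1(\gamma)$. Hence we may assume that $f$ depends on finitely many coordinates, takes constant rational values on finitely many disjoint rational cubes, and vanishes elsewhere. Cut each cube into thin slabs, and label them periodically in the proportions $f_k$. As the width tends to zero, $g_k\to f_k$ weakly$^*$ in $L^\infty$. Thus $T_rg_k\to T_rf_k$ pointwise, and dominated convergence applies.
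\end{proof}

\begin{lemma}[Simplex Classifier]
\label{lem:simplex}
Let $u\in\R^K$ and $a_k=\sqrt2\beta(e_k-u)$. For $m\ge m_0(K)$, the Voronoi classifier $g$ with sites $ra_1,\dots,ra_K$ satisfies $\ell_k(g)\le|a_k|^2/2+|a_k|+O_K(1)$. In particular, $J_q^*\le\beta^2(1-|q|^2)+O(\sqrt L)$.
\end{lemma}
\begin{proof}
The sites are at mutual distance $2r\beta$. Let $z=a_k+w$, where $|w|\le1$ and $w_k=\max_jw_j$. Then $rz$ lies in cell $k$, at distance at least $r\beta=\sigma\sqrt{2L}$ from each of its bounding hyperplanes. Hence $1-T_rg_k(z)\le K\Phi(-\sqrt{2L})\le1/m$ for large $m$, and $(T_rg_k(z))^m\ge1/4$. The set of such $z$ has measure at least $\exp(-|a_k|^2/2-|a_k|-O_K(1))$. For the last claim, take $u=q$ and use $\sum_kq_k|e_k-q|^2=1-|q|^2$.
\end{proof}

\begin{lemma}[From Random Tables to Programs]
\label{lem:code}
Let $\varphi$ map the inputs, outside a null set, to a finite set $\mathcal F$ with $\log|\mathcal F|\le n^{O(1)}$. Let $\Lambda$ be a distribution on tables $g:\mathcal F\to[K]\cup\{\perp\}$. Suppose that a fixed machine, given $O(\log n)$ bits, lists $\mathcal F$, computes $\varphi$, and computes $\Lambda$ to any precision. If $g\circ\varphi$ fits the data with $\Lambda$-probability at least $e^{-B}$, where $B=O(n)$, then $|\hat h|\le B+O(\log n)$.
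\end{lemma}
\begin{proof}
Round $B$ up to an integer. There are at most $(K|\mathcal F|)^N$ labelled $N$-tuples over $\mathcal F$. By approximating $\Lambda$, one can compute a collection that contains every tuple fitted with probability at least $e^{-B}$, and only tuples fitted with probability at least $e^{-B}/2$. Draw $\lceil2e^BN\log(K|\mathcal F|)\rceil+1$ independent tables. By a union bound, with positive probability each tuple in the collection is fitted by one of them. The program finds the lexicographically first shortest list with this property by exhaustive search. It stores only the parameters and an index into that list.
\end{proof}

The next two lemmas concern a feature map $F=(F_1,\dots,F_D)$ with $D=n^{\alpha+o(1)}$. We assume that the vectors $(F_j(z'_{i,t}))_{t\le m}$ are i.i.d.\ over $(i,j)$ with a fixed law. Their entries have mean zero, variance $v>0$, finite moments of all orders, and pairwise correlation $\rho^2\in(0,1)$. In the Gaussian model, $F(z)=z$. In the product model, each $F_j$ will be a fixed integer-valued function of two coordinates. Let $s$ be an integer with $s\alpha>1$, and let $r=\rho^s$ and $b=\lfloor D/s\rfloor$. Take $s$ disjoint blocks $F^{(1)},\dots,F^{(s)}$ of length $b$, and set
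\[
\Psi=(bv)^{-s/2}F^{(1)}\otimes\cdots\otimes F^{(s)} .
\]

\begin{lemma}[Gram Matrix]
\label{lem:gram}
Let $\Gamma$ be the Gram matrix of the $N$ vectors $\Psi(z'_{i,t})$. Let $\Sigma$ be block diagonal with $n$ blocks $\sigma^2I_m+r^2\one\one^\top$. Then $\E\|\Gamma-\Sigma\|\to0$ in operator norm.
\end{lemma}
\begin{proof}
We use decoupling as in \citet{Ver12}. Each entry of $\Gamma$ is a product of $s$ independent averages of $b$ i.i.d.\ terms. For each fixed $p$, every average is within $O(b^{-1/2})$ of its mean in $L^p$, and this mean is $1$, $\rho^2$, or $0$. Taking $p$ large shows that the block-diagonal part of $\Gamma-\Sigma$ tends to zero in expected norm. It also shows that the largest absolute entry $\nu$ of the remaining part $\Gamma'$ satisfies $\E\nu^2\le n^{o(1)}b^{-s}$.

For $I\subseteq[n]$, let $\Psi_I$ be the matrix with rows $\Psi(z'_{i,t})$, $i\in I$, $t\in[m]$. Averaging over a uniformly random $I$ gives $\E\|\Gamma'\|\le4\max_I\E\|\Psi_I\Psi_{I^c}^\top\|$. Moreover,
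\[
\|\Psi_I\Psi_{I^c}^\top\|^2=\Big\|\sum\nolimits_{j\notin I}M_j\Big\|,\qquad M_j=\Psi_I\Psi_{\{j\}}^\top\Psi_{\{j\}}\Psi_I^\top .
\]
Given $\Psi_I$, the $M_j$ are independent with mean $mb^{-s}\Psi_I\Psi_I^\top$. Also, $\|M_j\|\le Nm\nu^2$. Lemma~\ref{lem:known}(d) yields
\[
(\E\|\Gamma'\|)^2\le32Nb^{-s}\,\E\|\Gamma\|+n^{1+o(1)}b^{-s}=o(1)\,(1+\E\|\Gamma'\|),
\]
because $b^s=n^{s\alpha+o(1)}$. Hence $\E\|\Gamma'\|\to0$.
\end{proof}

\begin{lemma}[Memorization]
\label{lem:upper}
Fix soft classifiers $f^c$, $c\in\mathcal C$, and $\varepsilon>0$. W.h.p., simultaneously for all choices of the labels,
\[
|\hat h|\le\sum\nolimits_{i=1}^n\ell_{\tilde y_i}(f^{c_i})+\varepsilon n .
\]
\end{lemma}
\begin{proof}
Only labels with finite $\ell_k(f^c)$ need to be considered. By Lemma~\ref{lem:box}, we may assume that all $f^c$ are box classifiers on a common $\R^p$. In the Gaussian model, let $\varphi$ clip each coordinate to $[-n,n]$ and keep $n$ binary digits after the point. In the product model, let $\varphi$ be the identity. Replace $v$ by a rational number within $1/n$ of it. After these changes, we still have $\|\Gamma-\Sigma\|\to0$ in probability.

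Let $W$ be a standard Gaussian matrix with $p$ rows, and consider the random table $(c,z)\mapsto f^c(W\Psi(z))$ on the range of $\varphi$. Its law is computable, since its probabilities are Gaussian measures of explicit finite unions of polyhedra. Given the data, the array $(W\Psi(z'_{i,t}))_{i,t}$ has law $N(0,\Gamma)^{\otimes p}$.

Fix $\delta\in(0,1)$. Since $\Sigma\succeq\sigma^2I$, w.h.p.\ $(1-\delta)\Sigma\preceq\Gamma\preceq(1+\delta)\Sigma$. The density of the array is then at least $(\frac{1-\delta}{1+\delta})^{Np/2}$ times that of $N(0,(1-\delta)\Sigma)^{\otimes p}$. Under the latter law, the $n$ examples are independent. The probability that $f^c$ gives the label $k$ to all copies of one example tends to $e^{-\ell_k(f^c)}$ as $\delta\to0$. Taking $\delta$ small and applying Lemma~\ref{lem:code} completes the proof.
\end{proof}

The last lemma shows that any sequence of classifiers behaves under DA like a soft classifier of independent Gaussian features, each with a definite degree. Let $z'_1,\dots,z'_m$ denote the copies of a single $z\sim\gamma$.

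\begin{lemma}[Gaussian Limit]
\label{lem:limit}
Let $h_n:\R^{d_n}\to[K]\cup\{\perp\}$ be measurable. There are a subsequence, a countable set $I$, integers $a_i\ge1$ and polynomials $Y^n_i$ of degree at most $a_i$ for $i\in I$, and a soft classifier $f$ on $\R^I$, with the following properties. Let
\[
Y'_{t,i}=\rho^{a_i}Y_i+\sqrt{1-\rho^{2a_i}}\,\xi_{t,i},
\]
where all $Y_i$ and $\xi_{t,i}$ are independent standard Gaussians. Then $\gamma(h_n=k)\to\E f_k$. For every box $Q\subseteq\R^{[m]\times I}$ that restricts finitely many coordinates, $P[(Y_i^n(z'_t))_{t,i}\in Q]\to P[Y'\in Q]$ and
\begin{equation}
\label{eq:limit}
P\big[(Y_i^n(z'_t))_{t,i}\in Q,\ h_n(z'_t)=k\ \forall t\big]\to\E\Big[\one_Q(Y')\prod\nolimits_tf_k(Y'_t)\Big].
\end{equation}
\end{lemma}
\begin{proof}
We take limits along a nonprincipal ultrafilter. Any countably many such limits are also limits along a single subsequence. This lets us apply Lemma~\ref{lem:known}(c), and it provides the subsequence at the end.

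\step{Step 1: primitive elements.} Let $\mathbb H_a$ consist of the $L^2$-bounded sequences $p=(p_n)$ of polynomials of degree at most $a$, with inner product $\lim\E p_np'_n$, modulo null sequences. As an ultraproduct of Hilbert spaces, it is a Hilbert space. By hypercontractivity, multiplication $\mathbb H_b\times\mathbb H_{a-b}\to\mathbb H_a$ is continuous.

Call an element of $\mathbb H_a$, $a\ge1$, \emph{primitive of degree $a$} if it is orthogonal to $\mathbb H_{a-1}$ and to all products from $\mathbb H_b\times\mathbb H_{a-b}$ with $1\le b<a$. Then $\mathbb H_a$ is the closed span of $\mathbb H_{a-1}$, these products, and these primitive elements. By induction, the polynomials of weighted degree at most $a$ in primitive elements are dense in $\mathbb H_a$.

A primitive element of degree $a$ is represented by a sequence $I_a(u_n)$. Since $\E[I_a(u)I_b(g)I_{a-b}(g')]=a!\langle u,g\otimes g'\rangle$, every flattening $M_n$ of $u_n$ into a matrix has operator norm tending to zero. The corresponding contraction has norm $\|M_n^\top M_n\|_F\le\|M_n\|\,\|M_n\|_F\to0$. By Lemma~\ref{lem:known}(c), a primitive element of unit norm is asymptotically $N(0,1)$.

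\step{Step 2: the soft classifier.} Write $\chi_k=\one\{h_n=k\}$, and let $\Pi_a$ be the projection onto polynomials of degree at most $a$. Choose a countable orthonormal family $(Y_i^n)_{i\in I}$ of primitive elements, of degrees $a_i$, such that every $\Pi_a\chi_k$ is a limit of polynomials in this family.

Each $Y_i^n(z'_t)$ lies in the $a_i$-th chaos of $(z,\xi_1,\dots,\xi_m)$, and the covariances of these variables converge to those of $Y'$. By Lemma~\ref{lem:known}(c) and hypercontractivity, every finite subfamily converges to the corresponding part of $Y'$, in law and with all moments. In particular, $P\mapsto P(Y^n)$ extends from polynomials to an isometry from $L^2(\R^I,\gamma)$ into the completion of $\bigcup_a\mathbb H_a$. Its range is closed and contains $\lim_{a\to\infty}\Pi_a\chi_k$. Let $f_k$ be the preimage of this element. For all polynomials $P$ and all $p\in\bigcup_a\mathbb H_a$, we obtain
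\begin{equation}
\label{eq:orth}
\lim\E[\chi_kP(Y^n)]=\E[f_kP],\qquad
\big|\lim\E[(\chi_k-P(Y^n))p_n]\big|\le\|f_k-P\|_2\,\|p\| .
\end{equation}
Testing the first identity on squares of polynomials gives $f_k\ge0$ and $\sum_kf_k\le1$. Testing it on $P=1$ gives the convergence of the masses.

\step{Step 3: mixed moments.} We claim that, for all polynomials $\phi_1,\dots,\phi_m$,
\begin{equation}
\label{eq:mixed}
\lim\E\prod\nolimits_t\phi_t(Y^n(z'_t))\,\chi_k(z'_t)=\E\prod\nolimits_t\phi_t(Y'_t)f_k(Y'_t).
\end{equation}
Choose a polynomial $P$ with $\|f_k-P\|_{4m}\le\varepsilon\le1$, and let $R=\phi_t(Y^n)(\chi_k-P(Y^n))$. Then $\lim\|R\|_2\le C$, where $C$ does not depend on $\varepsilon$. Apply~\eqref{eq:orth} with $p=\phi_t(Y^n)\Pi_aR$. By hypercontractivity, this gives $\lim\|\Pi_aR\|_2\le C_a\varepsilon$. Consequently,
\[
\lim\|T_\rho R\|_2\le C_a\varepsilon+C\rho^a\quad\text{for every }a,
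\]
so the left side tends to zero with $\varepsilon$.

The expectation on the left of~\eqref{eq:mixed} equals $\E\prod_tT_\rho(\phi_t(Y^n)\chi_k)$. Replace $\chi_k$ by $P(Y^n)$, one factor at a time. All factors have limiting $L^{2m}$ norms bounded independently of $\varepsilon$. By H\"older's inequality, the total change tends to zero with $\varepsilon$. After the replacement, the limit is $\E\prod_t\phi_t(Y'_t)P(Y'_t)$ by Step~2. Letting $\varepsilon\to0$ proves~\eqref{eq:mixed}.

Finally, fix finitely many coordinates and regard the left side of~\eqref{eq:limit} as a measure in $Q$. Every weak limit of these measures is dominated by the Gaussian law of $Y'$. By uniform integrability, its moments are given by~\eqref{eq:mixed}. A bounded density with respect to a Gaussian law is determined by its moments, which proves~\eqref{eq:limit}.
\end{proof}

\subsection{Proofs}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:var}}]
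Let $\bar J=\sum_c\pi(c)J^*_{q(c)}$, which is finite since $J_q^*\le-m\sum_kq_k\log q_k$. By Lemma~\ref{lem:upper} and the law of large numbers, there are $\varepsilon_n\to0$ such that $|\hat h|\le n(\bar J+\varepsilon_n)$ w.h.p.

For the converse, condition on all $(c_i,\tilde y_i)$. The styles remain i.i.d.\ Gaussian. Call the examples with $(c_i,\tilde y_i)=(c,k)$ a \emph{group}. We may restrict attention to configurations in which the group sizes are $n\pi(c)q_k(c)+O(n^{2/3})$ and the groups with $q_k(c)=0$ are empty. Fix any sequence of such configurations.

\step{Step 1: low-degree statistics are typical.} Consider the subsets of $\R^{md}$ defined by at most $\log n$ simultaneous polynomial inequalities of degree at most $s-1$. Their VC dimension is at most $d^{s-1}n^{o(1)}=n^{1-\Omega(1)}$. Let $\mathcal G_n$ be the event that, in every nonempty group, the empirical law of $(z'_{i,1},\dots,z'_{i,m})$ is within $1/\log n$ of its true law on all these sets. The VC inequality gives $P(\mathcal G_n)\to1$.

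For a fixed program $h$, let $P_n(h)$ be the probability that $\mathcal G_n$ holds and $h$ fits the data. By Kraft's inequality, the sum of $P_n(h)$ over the programs with $P_n(h)<e^{-|h|}/n$ is at most $1/n$. Hence, w.h.p., every interpolating program satisfies
\begin{equation}
\label{eq:occam}
-\log P_n(h)\le|h|+\log n .
\end{equation}

\step{Step 2: the probability of fitting.} Let $h_n$ be any deterministic sequence of programs. Apply Lemma~\ref{lem:limit} to $h_n(c,\cdot)$ for each $c$ in turn, and obtain soft classifiers $f^c$ along a common subsequence. Call a coordinate $i$ \emph{low} if $a_i<s$ and \emph{high} otherwise. Set
\[
S_{c,k}=\E\Big[\prod\nolimits_tf^c_k(Y'_t)\ \Big|\ Y'_{t,i}:t\in[m],\ i\text{ low}\Big].
\]
Take a finite partition into boxes $Q$ of positive probability, defined by finitely many low coordinates. Given the boxes into which the examples fall, the events that they are fitted are independent. By~\eqref{eq:limit}, for an example of group $(c,k)$ in box $Q$, the conditional probability of this event tends to $\E[S_{c,k}\mid Q]$. On $\mathcal G_n$, the fraction of the group that falls into $Q$ tends to $P[Y'\in Q]$. Therefore,
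\[
\liminf-\frac1n\log P_n(h_n)\ge\sum_{c,k}\pi(c)q_k(c)\sum_QP[Y'\in Q]\big(-\log\E[S_{c,k}\mid Q]\big).
\]
Refine the partitions so that they generate the $\sigma$-field of all low coordinates. By martingale convergence and Fatou's lemma, the inner sum may be replaced by $\E[-\log S_{c,k}]$.

\step{Step 3: the high coordinates.} For a value $u$ of the low coordinates, define a soft classifier of the high coordinates by
\[
f^{c,u}(w)=\E f^c\Big(u,\big(\theta_iw_i+\sqrt{1-\theta_i^2}\,\xi_i\big)_{i\text{ high}}\Big),\qquad\theta_i=\rho^{a_i-s}\le1 .
\]
Let $u_t$ be the low part of $Y'_t$. Since $r\theta_i=\rho^{a_i}$, H\"older's inequality gives
\[
S_{c,k}=\E_w\prod\nolimits_tT_rf_k^{c,u_t}(w)\le\exp\Big(-\frac1m\sum\nolimits_t\ell_k(f^{c,u_t})\Big).
\]
Each $u_t$ is standard Gaussian. Thus, along the subsequence,
\begin{equation}
\label{eq:lower}
\liminf-\frac1n\log P_n(h_n)\ge\sum_c\pi(c)\,\E_uJ_{q(c)}(f^{c,u})\ge\bar J,\qquad\mu(h_n,c)\to\E_u\E f^{c,u}.
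\end{equation}

\step{Step 4: conclusion.} The above applies to every subsequence of every sequence $h_n$. Hence $\inf_h-\log P_n(h)\ge n(\bar J-o(1))$, and~\eqref{eq:occam} gives $|\hat h|/n\to\bar J$. Moreover, w.h.p.\ $\hat h$ belongs to the deterministic set
\[
\mathcal H_n=\{h:-\log P_n(h)\le n(\bar J+\varepsilon_n)+\log n\}.
\]
For $h_n\in\mathcal H_n$, both inequalities in~\eqref{eq:lower} are equalities. Then $f^{c,u}$ minimizes $J_{q(c)}$ for almost every $u$, so the limit of $\mu(h_n,c)$ lies in $\operatorname{conv}\mathcal M_{q(c)}$. As the choice of $h_n\in\mathcal H_n$ was arbitrary, the distance to this set tends to zero uniformly over $\mathcal H_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries~\ref{cor:one} and~\ref{cor:two}}]
For $m=1$, we have $J_q(f)=-\sum_kq_k\log\E f_k$, so $\mathcal M_q=\{q\}$.

For $K=2$, relabel so that $q=(1-\eta,\eta)$. Let a classifier of finite cost have cells $A_1,A_2$ with $\gamma(A_1)=\Phi(\tau)$. Then $\gamma(A_2)\le\Phi(-\tau)$, and Lemma~\ref{lem:known}(b) gives
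\begin{equation}
\label{eq:borell}
J_q\ge j(\tau),
\end{equation}
with equality for complementary halfspaces. Now $G(\tau)=P[rZ+\sigma\max_{t\le m}\xi_t\le\tau]$ for independent standard normal variables. This function is real analytic, and it is log-concave by Pr\'ekopa's theorem. Hence $j$ is analytic and convex, and it tends to infinity at $\pm\infty$. So its minimizer is unique. By Lemma~\ref{lem:box}, every element of $\mathcal M_q$ has first coordinate $\Phi(\tau^*)$. Both corollaries now follow from Theorem~\ref{thm:var}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
We drop $c$ from the notation. If $\Delta=1$, then $J_q^*=0$ and $\E f_{k^*}\ge e^{-J_q(f)}$, so the claim follows from Theorem~\ref{thm:var}. Otherwise, $\mathcal K=\{k:q_k>0\}$ has at least two elements. Below, $m$ is large, sums run over $\mathcal K$, and implied constants depend only on $q$ and $r$.

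By Theorem~\ref{thm:var} and Lemma~\ref{lem:box}, it suffices to find $\delta=\delta(m,q,r)\in(0,1]$ such that every finite-dimensional classifier with cells $A_k$ and cost at most $J_q^*+\delta$ satisfies
\begin{equation}
\label{eq:goal}
\log(1-\gamma(A_{k^*}))=-\sigma^2\Delta^2L+O(L^{3/4}).
\end{equation}
Indeed, two-sided bounds on $\gamma(A_{k^*})$ pass to limits and to convex combinations. Fix such a classifier, let $A_\perp$ be its unlabelled region, and let $p_k=T_r\one_{A_k}$. By Lemma~\ref{lem:simplex}, $\ell_k=O(L)$ for $k\in\mathcal K$.

\step{Step 1: separated cores.} For $k\in\mathcal K$, let $B_k=\{p_k\ge1-L^2/m\}$. Outside $B_k$, we have $p_k^m\le e^{-L^2}$, so $\E[p_k^m\one_{B_k}]\ge e^{-\ell_k}/2$. Let $Q_k$ be the probability measure proportional to $p_k^m\one_{B_k}\gamma$, and let $a_k$ be its mean. Put
\[
\kappa_k=KL(Q_k\|N(a_k,I))\ge0,\qquad\zeta_k=\E_{Q_k}[-m\log p_k]\ge0 .
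\]
Since $KL(Q_k\|\gamma)=|a_k|^2/2+\kappa_k$, we get
\begin{equation}
\label{eq:ell}
\ell_k=|a_k|^2/2+\kappa_k+\zeta_k+O(1).
\end{equation}

Let $z\in B_j$ and $z'\in B_k$ with $j\ne k$. Then $1-p_j(z)\le L^2/m$ and $p_j(z')\le L^2/m$, and $p_j=1/2$ at some point of the segment between them. By Lemma~\ref{lem:lip}(a), both $\sqrt{-2\log p_j}$ and $\sqrt{-2\log(1-p_j)}$ are $(r/\sigma)$-Lipschitz. So that point is at distance at least $\beta_-=\beta-O(1)$ from each endpoint, and
\begin{equation}
\label{eq:sep}
\operatorname{dist}(B_j,B_k)\ge2\beta_- .
\end{equation}

\step{Step 2: the means form a simplex.} By~\eqref{eq:sep}, $W_2(Q_j,Q_k)\ge2\beta_-$. Applying Lemma~\ref{lem:known}(a) to the centered versions of $Q_j$ and $Q_k$ gives
\[
\omega_{jk}:=|a_j-a_k|^2+2\kappa_j+2\kappa_k-4\beta_-^2\ge0 .
\]
Let $\bar a=\sum_kq_ka_k$, so that $\sum_kq_k|a_k|^2=|\bar a|^2+\sum_{j<k}q_jq_k|a_j-a_k|^2$. Substituting into~\eqref{eq:ell} yields
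\[
J_q=\beta_-^2(1-|q|^2)+\frac{|\bar a|^2}2+\frac12\sum_{j<k}q_jq_k\omega_{jk}+\sum_kq_k^2\kappa_k+\sum_kq_k\zeta_k+O(1).
\]
Compare this with Lemma~\ref{lem:simplex}. We obtain~\eqref{eq:gini}, and we see that each of the nonnegative quantities $|\bar a|^2,\omega_{jk},\kappa_k,\zeta_k$ is $O(\sqrt L)$. Hence
\begin{equation}
\label{eq:simplex}
|a_j-a_k|^2=4\beta^2+O(\sqrt L)\quad(j\ne k),\qquad\ell_k=|a_k|^2/2+O(\sqrt L).
\end{equation}
For random vectors, write $\langle U,V\rangle=\E[U\cdot V]$ and $\|U\|^2=\langle U,U\rangle$. If $\|U\|=O(\sqrt L)$, expanding the squares and using $|\bar a|=O(L^{1/4})$ gives
\begin{equation}
\label{eq:bary}
\|U\|^2-|a_j|^2=\sum\nolimits_kq_k\big(\|U-a_k\|^2-|a_j-a_k|^2\big)+O(L^{3/4}).
\end{equation}
The choice $U=a_l$ shows that $|a_j|^2-|a_l|^2=4\beta^2(q_l-q_j)+O(L^{3/4})$.

Let $w_k=p_k^{m-1}$ and $\psi_k(x)=-\log\E w_k(x+\sigma\xi)$, and let $Z\sim\gamma$. The Gibbs variational inequality gives $-\log\E w_k(a_k+Z)\le\kappa_k+\zeta_k$. So $\E\psi_k(a_k+rZ)=O(\sqrt L)$ by Lemma~\ref{lem:lip}(b). By Lemma~\ref{lem:lip}(a) and the triangle inequality in $L^2$, every $V$ with $\|V\|=O(\sqrt L)$, possibly dependent on $Z$, satisfies
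\begin{equation}
\label{eq:psiup}
2\sigma^2\,\E\psi_k(r(Z+V))\le\|a_k-rV\|^2+O(L^{3/4}).
\end{equation}

\step{Step 3: first-order optimality.} Define the scores
\[
u_k(x)=q_ke^{\ell_k}T_rw_k(x)=q_k\exp(\ell_k-\psi_k(rx))\quad(k\in\mathcal K),
\]
and let $u_k=0$ for all other $k\in[K]\cup\{\perp\}$. For $l\in\mathcal K$ and any $j\ne l$, let $E_{jl}=A_j\cap\{u_j\le u_l/2\}$. On $E_{jl}$, move a fraction $\theta$ of the weight from label $j$ to label $l$. The result is a soft classifier. Since $T_r$ is self-adjoint, the derivative of its cost at $\theta=0$ is
\[
-m\int_{E_{jl}}(u_l-u_j)\,d\gamma\le-\frac m2\int_{E_{jl}}u_l\,d\gamma .
\]
Each moment $\E p_k^m$, $k\in\mathcal K$, is at least $m^{-O(1)}$, and its first two derivatives in $\theta$ are bounded by $m^2$. So the second derivative of the cost is bounded near $\theta=0$, with the bound and the neighborhood depending only on $m,q,r$. The cost cannot drop by more than $\delta$. Taking $\theta=\sqrt\delta$ therefore gives $\int_{E_{jl}}u_l\,d\gamma\le C_m\sqrt\delta$ for small $\delta$.

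By~\eqref{eq:psiup} with $V=0$ and Markov's inequality, $\gamma(u_l<\varepsilon)\le O(L)/\log(q_l/\varepsilon)$ for $\varepsilon<q_l$. Hence
\[
\gamma(E_{jl})\le\frac{O(L)}{\log(q_l/\varepsilon)}+\frac{C_m\sqrt\delta}{\varepsilon}.
\]
Choose $\varepsilon$ and then $\delta$, independently of the dimension, so that $\mathcal N=\bigcup_{j,l}E_{jl}$ has measure at most $e^{-L^2}$. Every $A_j$ with $j\notin\mathcal K$ is contained in $\mathcal N$. For distinct $j,l\in\mathcal K$,
\begin{equation}
\label{eq:first}
\psi_j(rx)\le\psi_l(rx)+\ell_j-\ell_l+O(1)\qquad\text{for all }x\in A_j\setminus\mathcal N .
\end{equation}

\step{Step 4: transport into a cell.} Let $j,l\in\mathcal K$ be distinct. Suppose that $X=Z+V\in A_j\setminus\mathcal N$ almost surely, where $Z\sim\gamma$ and $\|V\|=O(\sqrt L)$. We claim that there is a random vector $U$ with $\|U\|=O(\sqrt L)$ such that the numbers
\[
D_j=\|U-a_j\|^2,\qquad D_l=\|U-a_l\|^2-4\beta^2
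\]
satisfy $D_l\ge-O(L^{3/4})$ and
\begin{equation}
\label{eq:key}
2r\langle U-a_l,V\rangle\ge q_lD_l+q_jD_j+4r^2\beta^2(q_l-q_j)-O(L^{3/4}).
\end{equation}

By~\eqref{eq:first} and~\eqref{eq:psiup}, $\E\psi_j(rX)=O(L)$. Given $(Z,V)$, draw $\tilde\xi$ from the measure proportional to $w_j(rX+\sigma\,\cdot)\gamma$, coupled optimally with $\xi\sim\gamma$. Optimal couplings can be chosen measurably. Then $\xi$ is independent of $(Z,V)$, so $Z_0=rZ+\sigma\xi$ is standard Gaussian. Put
\[
U=rV+\sigma(\tilde\xi-\xi),\qquad\tilde X=rX+\sigma\tilde\xi=Z_0+U .
\]
Identity~\eqref{eq:tilt} and Talagrand's inequality give
\begin{equation}
\label{eq:psilow}
\|U-rV\|^2\le2\sigma^2\,\E\psi_j(rX),\qquad\E[-\log w_j(\tilde X)]\le\E\psi_j(rX).
\end{equation}
In particular, $\|U\|=O(\sqrt L)$. Outside $B_j$ we have $-\log w_j\ge L^2/2$, so $P(\tilde X\notin B_j)=O(1/L)$. For $k\in\mathcal K\setminus\{j\}$, \eqref{eq:sep} then gives $\|\operatorname{dist}(\tilde X,B_k)\|\ge2\beta-O(1)$. On the other hand,
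\[
\|\operatorname{dist}(Z_0+a_k,B_k)\|\le W_2(N(a_k,I),Q_k)\le\sqrt{2\kappa_k}=O(L^{1/4}).
\]
Thus $\|U-a_k\|\ge2\beta-O(L^{1/4})$ for all such $k$. This proves the bound on $D_l$, and~\eqref{eq:bary} gives
\begin{equation}
\label{eq:Unorm}
\|U\|^2-|a_j|^2\ge q_lD_l+q_jD_j-O(L^{3/4}).
\end{equation}
Next, \eqref{eq:psilow}, \eqref{eq:first}, \eqref{eq:psiup}, and~\eqref{eq:simplex} together give
\[
\|U-rV\|^2\le\|a_l-rV\|^2+\sigma^2(|a_j|^2-|a_l|^2)+O(L^{3/4}).
\]
After expanding, this reads
\[
2r\langle U-a_l,V\rangle\ge\|U\|^2-|a_j|^2+r^2(|a_j|^2-|a_l|^2)-O(L^{3/4}).
\]
Inserting~\eqref{eq:Unorm} and the value of $|a_j|^2-|a_l|^2$ proves~\eqref{eq:key}.

\step{Step 5: the upper bound.} Let $l=k^*$ and $j\in\mathcal K\setminus\{l\}$, and write $\varepsilon_j=\gamma(A_j\setminus\mathcal N)$. We show that $\log(1/\varepsilon_j)\ge\sigma^2\Delta^2L-O(L^{3/4})$. We may assume that $\varepsilon_j\ge1/m$. By Talagrand's inequality, $\gamma$ conditioned on $A_j\setminus\mathcal N$ is the law of some $Z+V$ with $\|V\|^2\le2\log(1/\varepsilon_j)\le2L$.

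Apply Step~4 and write $\|U-a_l\|=2\beta\theta$, so that $\theta\ge1-O(L^{-1/4})$. By~\eqref{eq:key} and the Cauchy--Schwarz inequality,
\[
4r\beta\theta\|V\|\ge4\beta^2\big[q_l(\theta^2-1)+r^2\Delta\big]-O(L^{3/4})\ge4\beta^2r^2\Delta\,\theta-O(L^{3/4}).
\]
For $\theta\ge1$, the last step uses $q_l\ge\Delta$. For $\theta<1$, it uses $1-\theta=O(L^{-1/4})$. Hence $\|V\|\ge r\beta\Delta-O(L^{1/4})$. Since $r^2\beta^2=2\sigma^2L$, the bound on $\varepsilon_j$ follows. Summing over $j$ and adding $\gamma(\mathcal N)$ proves the upper bound in~\eqref{eq:goal}.

\step{Step 6: the lower bound.} Now let $j=k^*$, and choose $l\in\mathcal K$ with $q_j-q_l=\Delta$. For $\theta\in[\Delta,2\Delta]$, let $v=\theta r(a_l-a_j)/2$ and $\gamma_v=N(v,I)$. Suppose that $\gamma_v(A_j\setminus\mathcal N)\ge1/4$. By Talagrand's inequality, $\gamma_v$ conditioned on this set is the law of some $Z+V$ with $\|V-v\|=O(1)$. For the vector $U$ from Step~4, polarization and~\eqref{eq:simplex} give
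\[
2r\langle U-a_l,V\rangle=\frac{\theta r^2}2\,(D_j-D_l-8\beta^2)+O(\sqrt L).
\]
Substituting into~\eqref{eq:key}, we obtain
\[
4r^2\beta^2(\theta-\Delta)\le-\Big(q_l+\frac{\theta r^2}2\Big)D_l-\Big(q_j-\frac{\theta r^2}2\Big)D_j+O(L^{3/4})\le O(L^{3/4}),
\]
because $q_j\ge\Delta\ge\theta r^2/2$. The implied constant is uniform in $\theta$. So the supposition fails for $\theta=\Delta+C_1L^{-1/4}$ with a large constant $C_1$.

For this $\theta$, we have $|v|=r\beta\Delta+O(L^{1/4})$. By Lemma~\ref{lem:lip}(a) with unit variance, $v\mapsto\sqrt{-2\log\gamma_v(E)}$ is $1$-Lipschitz for every set $E$ of positive measure. Taking $E=\mathcal N$ gives $\gamma_v(\mathcal N)\le1/4$, and hence $\gamma_v(A_j^c)\ge1/2$. Taking $E=A_j^c$ then gives
\[
\gamma(A_j^c)\ge\exp\big(-(|v|+O(1))^2/2\big)=\exp\big(-\sigma^2\Delta^2L-O(L^{3/4})\big).
\]
This proves~\eqref{eq:goal}.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:when}}]
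By Theorem~\ref{thm:main}, for large $m$, w.h.p.\ $\mu_{k^*(c)}(\hat h,c)\ge1-\varepsilon$ for all $c$. Summing over $c$ gives the first claim, and Corollary~\ref{cor:one} gives the comparison. Symmetric noise has $k^*(c)=y(c)$ and $\Delta(c)=1-\eta-\eta/(K-1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:adv}}]
Condition on the contents. Let $e^{-\ell_{c,k}(h)}$ be the probability that $h$ gives the label $k$ to all $m$ copies of a fresh input with content $c$. A fixed program fits a fixed labelling with probability $\exp(-\sum_i\ell_{c_i,\tilde y_i}(h))$. Take a union bound over the $K^n$ labellings and use Kraft's inequality. With probability at least $1-1/n$, every program and every labelling that it fits satisfy
\begin{equation}
\label{eq:occamadv}
\sum\nolimits_i\ell_{c_i,\tilde y_i}(h)\le|h|+n\log K+\log n .
\end{equation}
This holds in both the Gaussian model and the product model.

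Here, $s=1$ and $r=\rho$, so $\ell_{c,k}(h)=\ell_k(h(c,\cdot))$. Let $q(c)$ be the vector of limiting label frequencies. By~\eqref{eq:occamadv} and Lemma~\ref{lem:upper}, w.h.p.,
\[
\sum\nolimits_c\pi(c)\big(J_{q(c)}(\hat h(c,\cdot))-J^*_{q(c)}\big)\le1 .
\]
Every term is nonnegative. Fix $c$, write $\eta=\eta(c)$, and define $\tau$ by $\Phi(\tau)=\mu_{y(c)}(\hat h,c)$. By~\eqref{eq:borell} and Lemma~\ref{lem:simplex}, $j(\tau)\le2\eta(1-\eta)\beta^2+O(\sqrt L)$.

Let $b=\sigma(\sqrt{2L}-1)$. For large $m$, $P[\sigma\max_t\xi_t\le b]\le e^{-L^2}$. Hence $G(\pm\tau)\le e^{-L^2}+\exp(-(b\mp\tau)_+^2/(2r^2))$. Since $-\log G(\pm\tau)=O(L)$, the term $e^{-L^2}$ is negligible, and we get
\[
(1-\eta)(b-\tau)_+^2+\eta(b+\tau)_+^2\le4\eta(1-\eta)b^2+O(\sqrt L).
\]
For $|\tau|>b$, the left side is at least $4\eta b^2$, which is impossible for large $m$. For $|\tau|\le b$, it equals $4\eta(1-\eta)b^2+(\tau-(1-2\eta)b)^2$. Thus $\tau=(1-2\eta)\sigma\sqrt{2L}+O(L^{1/4})$, and the Gaussian tail estimate for $\Phi(-\tau)$ completes the proof.
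\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:prod}}]
Choose a symbol $\omega$ such that $T_0(\cdot,\omega)$ is not constant, and let $F_j(z)=\one\{z_{2j-1}=\omega\}-\one\{z_{2j}=\omega\}$. These features are centered, with variance $v=2P_0(\omega)(1-P_0(\omega))$. Their covariance across two copies is $2\operatorname{Var}_{a\sim P_0}T_0(a,\omega)\in(0,v)$. Thus Lemma~\ref{lem:upper} applies with $s=\lfloor1/\alpha\rfloor+1$. With the constant soft classifier $f_k=1/K$, it shows that an interpolating program exists w.h.p.

By enlarging $C$, we may assume that $m\ge m_0(K)$ and $\eta\le\min_c\pi(c)/3$. For content $c$, use Lemma~\ref{lem:simplex} with $u=e_{y(c)}$. A correct label then costs $O(1)$ and a wrong label costs $O(L)$. Hence $|\hat h|\le C_1n(1+\eta L)$ w.h.p. Also w.h.p., each content $c$ has at least $n\pi(c)/2$ correctly labelled examples. By~\eqref{eq:occamadv}, every interpolating program with $|h|\le A|\hat h|$ satisfies
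\begin{equation}
\label{eq:cleancost}
\ell_{c,y(c)}(h)\le C_2(1+\eta L)\qquad\text{for all }c.
\end{equation}

Let $T=T_0^{\otimes d}$ and $E=\{z:h(c,z)\ne y(c)\}$, and suppose that $P(E)>0$. Write $T_0=\lambda P_0+(1-\lambda)T_1$, where $T_1$ is a Markov kernel that preserves $P_0$. Then $T=T_1^{\otimes d}S$, with $S$ as in Lemma~\ref{lem:known}(e). Take $p=\lambda/2$ and $p'=-p$, which satisfy the condition of that lemma. Jensen's inequality and the lemma, extended to $\one_E$ by continuity, give
\[
\E(T\one_E)^{-p}\le\E(S\one_E)^{-p}\le1/P(E).
\]
Since $(1-x)^m\le e^{-mx}\le(mx)^{-p}$ for $x\in(0,1]$,
\[
e^{-\ell_{c,y(c)}(h)}=\E(1-T\one_E)^m\le m^{-\lambda/2}/P(E).
\]
Together with~\eqref{eq:cleancost}, this yields $P(E)\le e^{C_2}m^{-\lambda/2+C_2\eta}$ for every $c$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:orth}}]
The map $\varphi(c,z)=(c,\lfloor n^3|z|^2\rfloor\bmod n^3)$ is constant on the copies of an example. The density of $|z|^2$ is unimodal and uniformly bounded, so each value of $\varphi$ has probability $O(n^{-3})$. W.h.p., different examples have different values. Apply Lemma~\ref{lem:code} to a table with independent entries, drawn from rational approximations of $q(c)$. This gives $|\hat h|\le-n\sum_{c,k}\pi(c)q_k(c)\log q_k(c)+o(n)$ w.h.p.

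Conversely, the first copy of each example is standard Gaussian. Given the contents and labels, a fixed program therefore fits the data with probability at most $\prod_i\mu_{\tilde y_i}(h,c_i)$. By Kraft's inequality, w.h.p.\ $-\sum_i\log\mu_{\tilde y_i}(\hat h,c_i)\le|\hat h|+\log n$. The two bounds give $\sum_c\pi(c)KL(q(c)\|\mu(\hat h,c))\to0$, and hence $\mu(\hat h,c)\to q(c)$.
\end{proof}

\end{document}
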